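\documentclass[]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}

\title{Globally minimising the difference between lattice submodular functions: the exponent is the matching number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study global minimisation of $f-g$, where $f$ and $g$ are lattice submodular and $g$ takes values in $[0,1]$. After rescaling, every objective on a finite integer lattice has this form with $g$ a sum of pairwise terms. Let $\nu$ be the matching number of the graph formed by these pairs. We show that $\eps^{-\nu}$ submodular minimisations are necessary and sufficient for additive error $\eps$, up to logarithmic factors for each fixed $\nu$. Our algorithm needs no smoothness, and its number of steps does not depend on $f$ or on the size of the lattice. For unrestricted $g$ in $n$ variables, we show that the answer is $(\Theta(1/\eps))^{n-1}$.
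\end{abstract}

\section{Introduction}
Submodular minimisation is one of the few general problems of discrete optimisation that can be solved in polynomial time \cite{iwata,schrijver}. It is therefore natural to use it as a subroutine for objectives that are not submodular, and to ask how many calls are needed.

Let $V=\{1,\ldots,n\}$, $\mathcal X=\prod_{i\in V}\{0,\ldots,k_i-1\}$ and $k=\max_i k_i$. A function $g$ on $\mathcal X$ is lattice submodular if
\begin{equation}
g(x)+g(y)\geq g(x\wedge y)+g(x\vee y)
\end{equation}
for all $x,y$, where $\wedge$ and $\vee$ are the componentwise minimum and maximum. Equivalently \cite{topkis}, the mixed differences
\[
D_{ij}g(x)=g(x+e_i+e_j)-g(x+e_i)-g(x+e_j)+g(x),\qquad i\neq j,
\]
are all nonpositive. A function is modular if it has the form $\sum_i h_i(x_i)$, where the $h_i$ are arbitrary. We wish to minimise a difference $v=f-g$ of submodular functions. The cost of doing so will depend on which variables interact in $g$.

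\begin{defn}[Interaction graph]
A graph $H$ on $V$ is an interaction graph for $g$ if $D_{ij}g\equiv0$ whenever $ij$ is not an edge. We say $g$ is \emph{pairwise} on $H$ if it is a modular function plus $\sum_{ij\in H}g_{ij}(x_i,x_j)$. We write $\nu$ for the size of a largest matching of $H$, $\tau$ for the size of a smallest vertex cover, and $\theta$ for the least number of cliques that partition $V$.
\end{defn}

For example, in the sensor placement problem of \cite{mcmeel}, $x_i$ is the strength of the sensor at location $i$. We may take $f$ to be a cost with bulk discounts and $g$ to be the information gathered. If redundancy is counted over pairs of overlapping sensors, then $g$ is pairwise on the overlap graph. More generally, \emph{every} function $v$ on $\mathcal X$ equals $f-g$ with $g$ pairwise on the graph of those pairs at which $v$ violates submodularity (Corollary \ref{cor:any}).

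The usual approach is majorisation-minimisation. The SubSup procedure of \cite{narasimhan} replaces $g$ by a modular lower bound $h$, minimises the submodular function $f-h$, and repeats. Further procedures and hardness results for set functions appear in \cite{iyer}. McMeel and Parpas \cite{mcmeel} carried these procedures to the lattice using the work of \cite{bach}, and variants based on DC programming were developed in \cite{elhalabi,orfanides}. For general $v$, all of these guarantee only a form of local minimality.

Less is known about global minima. For set functions there is an exponential branch-and-bound method \cite{kawahara}. One can also try every labelling of a vertex cover of $H$, which takes $k^\tau$ submodular minimisations; this parameter is used for max cut in \cite{mccormick}. For differences of convex functions, global guarantees come from approximating a convex function by affine ones \cite{dudley,bronshtein,pirani}. That theory gives little here, as $g$ need not be convex or smooth, and its convex extension has about $nk$ variables.

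In this paper, we determine how many SubSup steps a global minimum costs. Suppose $g$ is pairwise with values in $[0,1]$, and $\nu\geq1$. We show that
\begin{equation}\label{eq:main}
K(\nu,\eps)=\big(2\nu\log(2/\eps)\big)^{\mathcal O(\nu^2)}\,\eps^{-\nu}
\end{equation}
steps give additive error $\eps$, for every submodular $f$ (Theorem \ref{thm:main}). We also show that the exponent $\nu$ is optimal for every graph $H$, even for adaptive randomised algorithms (Theorem \ref{thm:hard}). So the vertex cover is not the right parameter. It can be twice as large, as it is for disjoint triangles or a complete graph of odd order. Without the pairwise assumption we place the exponent between $n-\theta$ and $\tau$, and determine it for all perfect graphs and all triangle-free graphs. In particular it is $n-1$ for unrestricted $g$.

The main difficulty is to handle $2m+1$ mutually interacting variables with exponent $m$. Using one lower bound for each box on which $g$ is nearly modular will not do, since $g=-\sum_{i<j}x_ix_j$ on the unit cube already needs of order $\eps^{-m-1/2}$ boxes. We instead let one lower bound serve a whole increasing chain of boxes. The shapes of the boxes are chosen by Sperner's lemma, so that the heaviest matchings missing the different variables have comparable weights.

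\subsection{Outline}
Section 2 gives two ways of building modular lower bounds, together with the facts we need about matchings and chains. Section 3 proves a covering theorem and derives the algorithm from it. In Section 4 we prove the hardness result, and then treat arbitrary objectives, exact minimisation, continuous domains and constraints. Section 5 lists what remains open.

\section{Preliminaries}
Throughout, $f$ and $g$ are submodular, $v=f-g$ and $0<\eps\leq1$. Logarithms are to base $2$, and $\top$ is the largest point of $\mathcal X$. Running times count arithmetic operations and function evaluations.

\subsection{Envelopes}
\begin{defn}[Envelope]
An $\eps$-envelope of $g$ is a finite set $\E$ of modular functions such that $g(x)-\eps\leq\max_{h\in\E}h(x)\leq g(x)$ for all $x$.
\end{defn}

\begin{lem}\label{lem:env}
Let $\E$ be an $\eps$-envelope of $g$, and let $x^h$ minimise $f-h$. Then $\min_{h\in\E}v(x^h)\leq\min v+\eps$.
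\end{lem}
\begin{proof}
Let $x^*$ minimise $v$, and take $h\in\E$ with $h(x^*)\geq g(x^*)-\eps$. Then $v(x^h)\leq(f-h)(x^h)\leq(f-h)(x^*)\leq v(x^*)+\eps$.
\end{proof}

Each $x^h$ can be found in time polynomial in $n$ and $k$, as $\mathcal X$ is a ring family on at most $nk$ elements \cite{schrijver}. So our task is to build a small envelope.

\subsection{A lower bound from a chain}
We recall the greedy lower bound of \cite{edmonds70,bach}, which is also the one used in \cite{mcmeel}.

\begin{theorem}\label{thm:greedy}
Take a path from $0$ to $\top$ that increases one coordinate by one at each step. The modular function $h$ that agrees with $g$ along this path satisfies $h\leq g$ on $\mathcal X$.
\end{theorem}

Now let $g$ have two variables. The \emph{mass} of a lattice rectangle $[p,q]$ is $g(p_1,q_2)+g(q_1,p_2)-g(p)-g(q)$. It is the sum of the nonnegative numbers $-D_{12}g$ over the unit squares of the rectangle.

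\begin{lem}\label{lem:stair}
Let $g$ have two variables, and let $p^1\leq q^1\leq p^2\leq q^2\leq\cdots$. If each $[p^t,q^t]$ has mass at most $\delta$, there is a modular $h\leq g$ with $g-h\leq\delta$ on all of these rectangles.
\end{lem}
\begin{proof}
Apply Theorem \ref{thm:greedy} to a path through all the $p^t$ and $q^t$, and let $\bar g=g-h\geq0$. Take $x\in[p^t,q^t]$. The path contains points $(x_1,b)$ and $(a,x_2)$ of this rectangle, and $\bar g$ vanishes at both. Hence
\[
\bar g(x)\leq\bar g(x_1,x_2)+\bar g(a,b)-\bar g(x_1,b)-\bar g(a,x_2).
\]
Up to sign, the right hand side is the mass of a subrectangle of $[p^t,q^t]$.
\end{proof}

\subsection{Fixing variables}
We next show that any variable can be removed at a cost of $\mathcal O(1/\eps)$, however many labels it has. As in the double greedy algorithm \cite{buchbinder}, we compare marginal values at the bottom and at the top of the lattice. We use the standard count
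\begin{equation}\label{eq:ball}
\big|\{t\in\mathbb Z^d:\|t\|_1\leq R\}\big|\leq2^d\binom{\lfloor R\rfloor+d}{d}\leq\big(2\mathrm e(R/d+1)\big)^d.
\end{equation}

\begin{lem}\label{lem:fix}
Let $g$ take values in $[0,1]$ and let $S\subseteq V$. There is a set $P$ of at most $(33/\eps)^{|S|}$ labellings of $S$, each with a modular function $h_p$, such that
\[
g(x)-\eps\leq\max_{p\in P}\big[h_p(x)+g(p,x_{V\setminus S})\big]\leq g(x)\qquad\text{for all }x.
\]
They can be listed in time $|P|\,\mathrm{poly}(n,k,1/\eps)$.
\end{lem}
\begin{proof}
We may assume $S=\{1,\ldots,s\}$ with $s\geq1$. For a labelling $p$ of $S$ and $i\in S$, define
\[
g_i^0(a)=g(p_{<i},a,0_{>i}),\qquad g_i^1(a)=g(p_{<i},a,\top_{>i}),\qquad\gamma_i=g_i^0-g_i^1.
\]
These functions depend only on $p_{<i}$. Let
\[
h_p(x)=\sum_{i\in S}\min\big\{g_i^0(x_i)-g_i^0(p_i),\ g_i^1(x_i)-g_i^1(p_i)\big\}.
\]
The difference $g(x)-g(p,x_{V\setminus S})$ telescopes into the terms $g(p_{<i},x_i,x_{>i})-g(p_{<i},p_i,x_{>i})$. By submodularity each term is monotone in $x_{>i}$, so it lies between the two entries of the corresponding minimum. Therefore
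\begin{equation}\label{eq:fixerr}
0\leq g(x)-g(p,x_{V\setminus S})-h_p(x)\leq\sum_{i\in S}|\gamma_i(x_i)-\gamma_i(p_i)|.
\end{equation}

We build $P$ one coordinate at a time. Given $p_{<i}$, group the labels $a$ by the integer
\[
t_i(a)=\Big\lfloor\frac{s}{\eps}\big(\gamma_i(a)-g_i^0(0)+g_i^1(\top_i)\big)\Big\rfloor,
\]
and allow one representative of each group as $p_i$. Given $x$, we successively take $p_i$ from the group of $x_i$. The right hand side of \eqref{eq:fixerr} is then at most $\eps$.

It remains to count. A member $p$ of $P$ is determined by the integers $t_i(p_i)=\lfloor s(\alpha_i-\alpha_i')/\eps\rfloor$, where $\alpha_i=g_i^0(p_i)-g_i^0(0)$ and $\alpha'_i=g_i^1(p_i)-g_i^1(\top_i)$. Let $J=\{i:\alpha_i>0\}$, and let $y$ equal $p$ on $J$ and $0$ elsewhere. Submodularity gives $\sum_{i\in J}\alpha_i\leq g(y)-g(0)$, so
\[
\sum_i|\alpha_i|=2\sum_{i\in J}\alpha_i-\sum_i\alpha_i\leq2g(y)-g(0)-g(p,0)\leq2.
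\]
Reversing the order of every coordinate gives $\sum_i|\alpha_i'|\leq2$. Thus $\sum_i|t_i(p_i)|\leq4s/\eps+s$, and \eqref{eq:ball} gives $|P|\leq(12\mathrm e/\eps)^s$.
\end{proof}

\subsection{Matchings and chains}
The variables that we fix will come from the Tutte--Berge formula; see \cite[Chapters 3 and 9]{lovaszplummer}.

\begin{theorem}\label{thm:tb}
For any graph $H$, one can find in polynomial time a set $S$ of vertices with $\nu=|S|+\sum_U\lfloor|U|/2\rfloor$, where $U$ ranges over the components of $H-S$.
\end{theorem}

We also need a weighted, approximate form of Gallai's lemma on factor-critical graphs, and we adapt the usual alternating path proof \cite{lovaszplummer}. Give each pair of a finite set $U$ a nonnegative weight. The weight of a matching is the \emph{product} of the weights of its pairs, so the empty matching has weight $1$. Let $\Psi$ be the largest weight of a matching. Let $\Psi_i$ be the largest weight of one missing $i$, and $\Psi_{ij}$ of one missing both $i$ and $j$.

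\begin{lem}\label{lem:gallai}
Let $|U|\leq N$, $C\geq1$ and $\Lambda=C^{1+\lceil\log N\rceil}$. Suppose the pairs of weight greater than $\Lambda$ form a connected graph on $U$, and $\Psi_i\geq\Psi/C$ for all $i$. Then, for each $i$, a heaviest matching missing $i$ covers $U\setminus\{i\}$.
\end{lem}
\begin{proof}
Take distinct $i,j,l$, and matchings $M,M'$ attaining $\Psi_{ij}$ and $\Psi_l$. All three vertices have degree at most one in $M\cup M'$. So the component of $l$ is a path starting at $l$, possibly with no edges, and it contains at most one of $i,j$. Say it avoids $i$. Exchanging $M$ and $M'$ along the path preserves the product of their weights, and turns $M$ into a matching that misses $i$ and $l$. Hence $\Psi_{ij}\Psi_l\leq\Psi_{il}\Psi$. Allowing for the other case, we get
\[
\Psi_{ij}\leq C\max(\Psi_{il},\Psi_{lj}).
\]
If the pair $ij$ has weight greater than $\Lambda$, then $\Psi_{ij}<\Psi/\Lambda$, since we can add this pair to the matching. By induction, $\Psi_{ij}<C^t\Psi/\Lambda$ whenever $i$ and $j$ are joined by a path of at most $2^t$ such pairs. Taking $t=\lceil\log N\rceil$ gives $\Psi_{ij}<\Psi/C\leq\Psi_i$ for all $i\neq j$.
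\end{proof}

The next lemma follows from the projection inequality of \cite[Theorem 1.5]{engel} and Dilworth's theorem. We give a direct proof, which also constructs the chains. Here $\pi_i$ deletes the $i$th coordinate.

\begin{lem}\label{lem:chains}
A finite set $Y\subset\mathbb Z^r$ can be partitioned into at most $\sum_i|\pi_iY|$ sequences, each strictly increasing in every coordinate.
\end{lem}
\begin{proof}
Let $s_i$ send $y\in Y$ to the next point of $Y$ on the ray from $y$ in direction $e_i$. This partial map is injective, and is undefined at exactly $|\pi_iY|$ points. So $s_r\circ\cdots\circ s_1$ is injective and is undefined at no more than $\sum_i|\pi_iY|$ points. It strictly increases every coordinate. Its maximal orbits partition $Y$, and each ends at a point where it is undefined.
\end{proof}

\section{The algorithm}
By Lemma \ref{lem:fix} and Theorem \ref{thm:tb}, it is enough to treat a component $U$ with exponent $\lfloor|U|/2\rfloor$. We phrase this as a covering problem for measures, which will later be the masses of the terms $g_{ij}$.

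\subsection{Tubes}
Fix integers $N\geq2$ and $L\geq1$, and put
\begin{gather*}
C=4^N,\qquad\Lambda=C^{1+\lceil\log N\rceil},\\
A_0=(N(L+1))^N,\qquad A=4N^2L(L+1)^NCA_0.
\end{gather*}
Note that $\Lambda$ and $A$ are both at most $(NL)^{\mathcal O(N)}$. Let $U$ have $r\leq N$ elements, and let $\Omega=[0,1)^U$. For each pair $e$ in $U$, we are given a measure $\mu_e$ on $[0,1)^e$ such that
\begin{equation}\label{eq:marg}
\mu_e(I\times J)\leq2^L\min(|I|,|J|)\qquad\text{for all intervals }I,J.
\end{equation}
A box is a product of intervals, and $B_e$ denotes the projection of $B$ to the pair $e$. A finite sequence of boxes is a \emph{strict chain} if, in every coordinate, each box lies entirely below the next.

\begin{defn}[Tube]
A \emph{staircase} for $e$ is a strict chain of rectangles in $[0,1)^e$, each of $\mu_e$-measure at most $4\Lambda$. A set $T\subseteq\Omega$ is a \emph{tube} if, for every pair $e$, the projection of $T$ to $e$ is covered by a staircase.
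\end{defn}

We will build tubes in two ways.
\begin{enumerate}
\item[(T1)] If the boxes $B^1,B^2,\ldots$ form a strict chain and each $T^t\subseteq B^t$ is a tube, then $\bigcup_tT^t$ is a tube. To see this, intersect the staircase of $T^t$ with $B^t_e$ and concatenate.
\item[(T2)] Let $U=U_1\sqcup U_2$, and let $B$ be a box with $\mu_e(B_e)\leq4\Lambda$ for every pair $e$ joining $U_1$ to $U_2$. Then the product of a tube in $B_{U_1}$ and a tube in $B_{U_2}$ is a tube. For a joining pair, the single rectangle $B_e$ is the staircase.
\end{enumerate}

\subsection{Balanced boxes}
Suppose $r\geq2$. A dyadic box of \emph{shape} $u\in\mathbb Z_{\geq0}^U$ is a box in $\Omega$ with sides $[a_i2^{-u_i},(a_i+1)2^{-u_i})$, for integers $a_i$. Coordinate $i$ is \emph{split} if $u_i>0$.

The measure of a rectangle can drop abruptly when it is halved, so we smooth it in the manner of the dyadic maximal function. Writing $|Q|$ for area, define for a dyadic rectangle $Q$
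\[
m_e(Q)=\max\Big\{\mu_e(Q')\frac{|Q|}{|Q'|}:\ Q'\supseteq Q\text{ dyadic}\Big\}.
\]

\begin{lem}\label{lem:m}
The following hold.
\begin{enumerate}
\item[(a)] $m_e(Q)\geq\mu_e(Q)$, with equality for $Q=\Omega_e$.
\item[(b)] Halving one side of $Q$ multiplies $m_e(Q)$ by a factor in $[1/2,1]$.
\item[(c)] $m_e(I\times J)\leq2^L\min(|I|,|J|)$.
\item[(d)] For a fixed shape with entries at most $L$, the sum of $m_e(Q)$ over the rectangles of that shape is at most $(L+1)^2\mu_e(\Omega_e)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is immediate. For (b), let $Q=I\times J$ and let $I_0$ be a half of $I$. Each $Q'\supseteq Q$ contributes half as much to $m_e(I_0\times J)$ as it does to $m_e(Q)$. The other candidates have the form $I_0\times J'$, and contribute at most $\mu_e(I\times J')|J|/|J'|\leq m_e(Q)$.

For (c), by \eqref{eq:marg} the candidate $I'\times J'$ contributes at most $2^L|I||J|/|J'|\leq2^L|I|$, and similarly at most $2^L|J|$. For (d), bound the maximum by the sum over the at most $(L+1)^2$ shapes of $Q'$. Each shape contributes $\mu_e(\Omega_e)$ in total.
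\end{proof}

For a dyadic box $B$, give each pair $e$ the weight $m_e(B_e)$, and define $\Psi(B)$ and $\Psi_i(B)$ from these weights as in Section 2.4. Let
\[
\beta(B)=\min_{\emptyset\neq U_1\subsetneq U}\ \max\{m_e(B_e):e\text{ joins }U_1\text{ to }U\setminus U_1\}.
\]
If $\beta(B)\leq4\Lambda$, then (T2) applies to $B$. If $\beta(B)>\Lambda$, then the connectivity hypothesis of Lemma \ref{lem:gallai} holds. We ask for both at once.

\begin{defn}[Balanced box]
A dyadic box $B$ is balanced if $\Lambda<\beta(B)\leq4\Lambda$, and $\Psi_i(B)\leq C\min_j\Psi_j(B)$ for every split coordinate $i$.
\end{defn}

By Lemma \ref{lem:m}(c), a box with some $u_i\geq L$ has $\beta(B)\leq1$. So balanced boxes have all $u_i<L$. We find them by a labelling argument in the spirit of \cite{scarf}.

\begin{lem}\label{lem:sperner}
If $\beta(\Omega)>4\Lambda$, then every $x\in\Omega$ lies in a balanced box.
\end{lem}
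\begin{proof}
Identify a shape $u$ with the box of that shape containing $x$. We label the integer points of the simplex $\{u\geq0:\sum_iu_i\leq rL\}$. Call $i\in U$ eligible at $u$ if $u_i>0$ and at least one of
\[
\beta(u)\leq\Lambda,\qquad\Psi_i(u)>C\min_j\Psi_j(u)
\]
holds. Label $u$ by any eligible $i$, or by $0$ if there is none.

Label $i$ never occurs on the facet $u_i=0$. On the facet $\sum_iu_i=rL$ we have $u_i\geq L$ for some $i$, so $\beta(u)\leq\Lambda$ and label $0$ does not occur. Take the Freudenthal--Kuhn triangulation in the partial sums of $u$. In it, two vertices of a cell differ by at most one in each $u_i$. By Sperner's lemma, some cell carries all the labels in $U\cup\{0\}$.

Let $u$ be its vertex with label $0$. Then $\beta(u)>\Lambda$, by hypothesis if $u=0$ and by the labelling rule otherwise. Also $\Psi_i(u)\leq C\min_j\Psi_j(u)$ for every split $i$. It remains to show $\beta(u)\leq4\Lambda$.

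Let $i$ minimise $\Psi_i(u)$, and let $u'$ be the vertex of the cell with label $i$. By Lemma \ref{lem:m}(b), the weights of a pair at $u$ and $u'$ differ by a factor of at most $4$. So the weights of a matching differ by a factor of at most $2^N$, and for every $j$,
\[
\Psi_i(u')\leq2^N\Psi_i(u)\leq2^N\Psi_j(u)\leq C\,\Psi_j(u').
\]
Since $i$ is eligible at $u'$, we must have $\beta(u')\leq\Lambda$. Hence $\beta(u)\leq4\Lambda$.
\end{proof}

\begin{lem}\label{lem:count}
The balanced boxes can be partitioned into strict chains $\Gamma$ with
\begin{equation}\label{eq:kraft}
\sum_\Gamma\ \max_{B\in\Gamma}\Psi(B)\leq A\,\Psi(\Omega).
\end{equation}
\end{lem}
\begin{proof}
Fix a shape $u$ with entries at most $L$. A \emph{record} is a matching $M$ together with a dyadic rectangle $Q_e$ of shape $(u_i,u_j)$ for each $e=ij\in M$. Its weight is $\prod_{e\in M}m_e(Q_e)$. There are at most $N^N$ matchings. By Lemma \ref{lem:m}(a) and (d), the total weight of all records is therefore at most $A_0\Psi(\Omega)$. So for any $t>0$,
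\begin{equation}\label{eq:records}
\text{at most }A_0\Psi(\Omega)/t\text{ records have weight at least }t.
\end{equation}

Say that a balanced box has type I if $\Psi(B)>C\min_j\Psi_j(B)$, and type II otherwise. Sort the balanced boxes into classes by their shape, their type and the integer $\lambda=\lfloor\log\Psi(B)\rfloor$. As $1\leq\Psi(B)\leq2^{NL/2}$, there are at most $2NL(L+1)^N$ classes. We claim each class can be partitioned into at most $NCA_0\Psi(\Omega)2^{-\lambda}$ strict chains. Each class then contributes at most $2NCA_0\Psi(\Omega)$ to the sum in \eqref{eq:kraft}, which proves the lemma.

If $B$ has type I, then $\Psi_i(B)<\Psi(B)$ for every split $i$. So a heaviest matching covers all split coordinates, and $B$ is determined by a record of weight at least $2^\lambda$. By \eqref{eq:records}, we can afford to make each box its own chain.

If $B$ has type II, then $\Psi_i(B)\geq\Psi(B)/C$ for all $i$, and Lemma \ref{lem:gallai} applies. For each $i$, it gives a matching of weight at least $2^\lambda/C$ that covers exactly $U\setminus\{i\}$. The corresponding record determines $\pi_iB$. By \eqref{eq:records}, the class has at most $CA_0\Psi(\Omega)2^{-\lambda}$ different projections along $i$. Now identify the boxes of shape $u$ with their integer indices, and apply Lemma \ref{lem:chains}.
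\end{proof}

Combining these lemmas gives the covering theorem. The nested sets produced by its recursion play a role like that of the odd sets in Edmonds' matching duality \cite{edmonds65}.

\begin{theorem}\label{thm:cover}
Let $1\leq r\leq N$, and suppose \eqref{eq:marg} holds. Then $\Omega$ can be covered by at most
\[
A^{r-1}\Psi(\Omega)=A^{r-1}\max_M\prod_{e\in M}\mu_e(\Omega_e)
\]
tubes, where $M$ ranges over the matchings in $U$.
\end{theorem}
\begin{proof}
We use induction on $r$, keeping $N$ and $L$ fixed. For $r=1$, $\Omega$ is itself a tube.

Let $r\geq2$. We first show that a dyadic box $B$ with $\beta(B)\leq4\Lambda$ is a union of at most $A^{r-2}\Psi(B)$ tubes. Take a partition $U_1\sqcup U_2$ attaining $\beta(B)$. For $t=1,2$, restrict the measures to $B_{U_t}$ and stretch this box to a unit cube. Stretching lengthens intervals, so \eqref{eq:marg} still holds. By induction, $B_{U_t}$ is a union of at most $A^{|U_t|-1}\prod_{e\in M_t}\mu_e(B_e)$ tubes, for some matching $M_t$ in $U_t$. Their products are tubes by (T2). As $M_1\cup M_2$ is a matching and $\mu_e\leq m_e$, there are at most $A^{r-2}\Psi(B)$ products.

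If $\beta(\Omega)\leq4\Lambda$, we are done. Otherwise the balanced boxes cover $\Omega$ by Lemma \ref{lem:sperner}. Cover each of them as above and number its tubes. For each chain $\Gamma$ from Lemma \ref{lem:count} and each $t$, merge the $t$th tubes of those boxes of $\Gamma$ that have one. By (T1) the result is a tube. The total number is at most $\sum_\Gamma A^{r-2}\max_{B\in\Gamma}\Psi(B)\leq A^{r-1}\Psi(\Omega)$.
\end{proof}

Although we used Sperner's lemma, no fixed point has to be computed.

\begin{lem}\label{lem:time}
The staircases of the tubes in Theorem \ref{thm:cover} can be listed using $(NL)^{\mathcal O(N^2)}4^L\Psi(\Omega)$ operations and evaluations of the measures.
\end{lem}
\begin{proof}
Measure all lengths in the original cube, and let $\sigma(R)$ be $2^L$ times the sum of the side lengths of a box $R$. The proof of Lemma \ref{lem:m}(c) works with these lengths at every level of the recursion. So we only meet boxes with sides at least $2^{-L}$, and a staircase built inside $R$ has at most $\sigma(R)$ rectangles.

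Consider a call on a box $R$ in $r$ coordinates. Write $\sigma=\sigma(R)$, and write $\Psi$ for the value of $\Psi(\Omega)$ in this call. For each pair, tabulate the $\mathcal O(\sigma^2)$ relevant values of $m_e$ and sort them within each shape. For each class, the records of weight at least $2^\lambda/C$ can then be listed by backtracking, and by \eqref{eq:records} there are at most $CA_0\Psi$ of them. Every balanced box arises from such a record, either by leaving the uncovered coordinates unsplit, or by choosing the one uncovered side in at most $\sigma$ ways. We test each candidate by running through all matchings and bipartitions, and we form the chains by sorting. This takes $(NL)^{\mathcal O(N)}\Psi\sigma^2$ operations.

We claim the whole call costs at most $A_1^r\Psi\sigma^2$, for a large enough $A_1=(NL)^{\mathcal O(N)}$. By induction, the two recursive calls for a box $B$ and the forming of their products cost $\mathcal O(A_1^{r-1}\Psi(B)\sigma(B)^2)$. Along a strict chain the values $\sigma(B)$ sum to at most $\sigma$. By \eqref{eq:kraft}, the cost over all boxes is therefore $\mathcal O(AA_1^{r-1}\Psi\sigma^2)$, and the claim follows. Initially $\sigma\leq N2^L$.
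\end{proof}

\subsection{From tubes to lower bounds}
We now return to the lattice. The procedure is given in Algorithm 1, using notation from the proof below.

\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Submodular $f$ and $g$, with $g$ pairwise on $H$ and $0\leq g\leq1$; a tolerance $\eps$.}
\Output{A point $x$ with $v(x)\leq\min v+\eps$.}
\BlankLine
Find the set $S$ of Theorem \ref{thm:tb}\;
Form $P$ and the $h_p$ by Lemma \ref{lem:fix}, with tolerance $\eps/2$\;
\ForEach{component $U$ of $H-S$}{
Cover $[0,1)^U$ by tubes, and form one lower bound for $g_U$ from each tube. Call this set $\E_U$\;
}
\ForEach{$p\in P$ and $(h_U)\in\prod_U\E_U$}{
Minimise $f-h_p-b_p-\sum_Uh_U$\;
}
Return the minimiser found that has the least value of $v$\;
\caption{Global SubSup algorithm.}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $g:\mathcal X\to[0,1]$ be submodular and pairwise on a graph with matching number $\nu\geq1$. Then $g$ has an $\eps$-envelope of size at most
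\[
K(\nu,\eps)=\big(2\nu\log(2/\eps)\big)^{\mathcal O(\nu^2)}\,\eps^{-\nu}.
\]
For every submodular $f$, Algorithm 1 minimises $f-g$ to additive error $\eps$. It is deterministic, uses at most $K(\nu,\eps)$ submodular minimisations, and runs in time $K(\nu,\eps)\,\mathrm{poly}(n,k,1/\eps)$, where the polynomial does not depend on $\nu$.
\end{theorem}
\begin{proof}
We may take $g_{ij}(a,b)=g(ae_i+be_j)-g(ae_i)-g(be_j)+g(0)$. This is submodular, and it vanishes if $ij$ is not an edge. Let $c_{ij}(a,b)\geq0$ be its mass on the unit square with lower corner $(a,b)$, and let $W$ be the sum of all these masses over all pairs.

We first check that $W\leq4$. Choose $y_i\in\{0,\top_i\}$ uniformly and independently, and let $y'=\top-y$. Then $g(y)+g(y')-g(0)-g(\top)$ is the total mass of the pairs whose ends received opposite choices. It is at most $2$, and its expectation is $W/2$.

Take $S$ from Theorem \ref{thm:tb}. For a component $U$ of $H-S$, let $g_U$ be the sum of $g_{ij}$ over the pairs in $U$. For each labelling $p$ of $S$ there is a modular $b_p$ with
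\begin{equation}\label{eq:split}
g(p,x_{V\setminus S})=b_p(x)+\sum_Ug_U(x_U).
\end{equation}
Each component has at most $N=2\nu+1$ vertices. We also have $\sum_U(|U|-1)\leq2\nu$ and $\sum_U\binom{|U|}2\leq3\nu^2$. Put
\[
\eta=\frac{\eps}{24\Lambda\nu^2},\qquad L=\lceil\log(8/\eta)\rceil.
\]

Fix $U$. We place the labels of each $i\in U$ in $[0,1/2]$ by the nondecreasing map
\[
\phi_i(0)=0,\qquad\phi_i(a+1)-\phi_i(a)=\frac18\sum_{j\in U\setminus\{i\}}\sum_bc_{ij}(a,b).
\]
Define $\mu_{ij}$ by spreading each positive $c_{ij}(a,b)/\eta$ uniformly over the rectangle $[\phi_i(a),\phi_i(a+1))\times[\phi_j(b),\phi_j(b+1))$, which has positive area. Both marginals of $\mu_{ij}$ have density at most $8/\eta$, so \eqref{eq:marg} holds. Its total is at most $4/\eta$. Theorem \ref{thm:cover} now covers $[0,1)^U$ by at most $A^{|U|-1}(4/\eta)^{\lfloor|U|/2\rfloor}$ tubes.

Take one tube $T$, a pair $ij$, and its staircase. The nonempty preimages of the rectangles under $(\phi_i,\phi_j)$ are lattice rectangles, ordered as in Lemma \ref{lem:stair}. The mass of each preimage was spread inside the corresponding rectangle, so it is at most $4\Lambda\eta=\eps/(6\nu^2)$. Apply Lemma \ref{lem:stair} to each $g_{ij}$ and add the results. We obtain a modular $h_U\leq g_U$ with
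\[
g_U(x_U)-h_U(x_U)\leq\binom{|U|}2\frac{\eps}{6\nu^2}\qquad\text{whenever }\phi(x_U)\in T.
\]
Let $\E_U$ be the set of these functions, one for each tube.

Summed over the components, these errors are at most $\eps/2$. By \eqref{eq:split} and Lemma \ref{lem:fix} with tolerance $\eps/2$, the functions $h_p+b_p+\sum_Uh_U$ form an $\eps$-envelope of $g$. By Theorem \ref{thm:tb}, its size is at most
\[
(66/\eps)^{|S|}\prod_UA^{|U|-1}(4/\eta)^{\lfloor|U|/2\rfloor}\leq A^{2\nu}\big(96\Lambda\nu^2/\eps\big)^\nu.
\]
Since $2^L=N^{\mathcal O(N)}/\eps$, this has the stated form. The error guarantee is Lemma \ref{lem:env}, and the running time follows from Lemmas \ref{lem:fix} and \ref{lem:time}.
\end{proof}

\section{Theoretical Analysis}
Algorithm 1 chooses its lower bounds without looking at $f$, so one might hope that an adaptive method does better. We show that it cannot improve the exponent, even with a stronger subroutine.

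\begin{defn}[Minimisation oracle]
The algorithm knows $g$ completely, and accesses $f$ only through calls of the following kind. It submits any submodular $\ell:\mathcal X\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. It receives the minimum value and the least minimiser of $f+\ell$.
\end{defn}

This includes SubSup steps, steps using supermodular lower bounds on $g$, and steps restricted to a box as in branch-and-bound. It also includes evaluation of $f$, by taking $\ell$ finite at a single point. The hidden function in the next proof is a lattice version of the matroid rank functions used in \cite{goemans,svitkina}.

\begin{theorem}\label{thm:hard}
Let $V_1,V_2,\ldots$ be disjoint subsets of $V$, each of size at least two, and let $d=\sum_t(|V_t|-1)\geq1$. Let $\mathcal X=\{0,\ldots,k-1\}^n$ and $\kappa=\min(k,1/\eps)$. There is a submodular $g:\mathcal X\to[0,1]$ of the form $\sum_tg_t(x_{V_t})$ with the following property. If a randomised algorithm minimises $f-g$ to error $\eps$ with probability at least $1/2$ for every submodular $f$, then it needs at least $\frac12(\kappa/100)^d-1$ oracle calls in the worst case.
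\end{theorem}
\begin{proof}
All our functions depend only on the at most $2d$ coordinates in $\bigcup_tV_t$, and $\|\cdot\|$ denotes the $\ell_1$ norm on these coordinates. Let $c_t$ be the most frequent value of $\sum_{i\in V_t}x_i$. It is taken by at least $k^{|V_t|-1}/|V_t|\geq(k/2)^{|V_t|-1}$ labellings of $V_t$. Put $s_t(x)=\sum_{i\in V_t}x_i-c_t$ and $c=\sum_tc_t$. Let $Z$ be the set of labellings of $\bigcup_tV_t$ on which every $s_t$ vanishes, so that $|Z|\geq(k/2)^d$.

Let $\delta=2dk\eps$, and for $z\in Z$ define
\begin{gather*}
G(x)=-\sum_t|s_t(x)|,\qquad F(x)=-\Big|\sum_ts_t(x)\Big|,\\
F_z(x)=\min\{F(x),\ \|x-z\|-2\delta\}.
\end{gather*}
A concave function of a nondecreasing modular function is submodular, so $G$ and $F$ are submodular. For $F_z$, we use $\|z\|=c$ to write
\[
F_z(x)=2\min\Big\{c,\ \|(x-z)^+\|+\min\{\|x\wedge z\|,\,c-\delta\}\Big\}-\|x\|-c.
\]
The outer minimum truncates a nondecreasing submodular function at a constant. Hence $F_z$ is submodular too.

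Take $g=1+G/(2dk)$, which has values in $[0,1]$, and $f=F_z/(2dk)$ for a uniformly random $z\in Z$. After rescaling, the algorithm must minimise $F_z-G$ to error $\delta$. We have $F-G\geq0$ everywhere, while $(F_z-G)(z)=-2\delta$. So a correct output $y$ must have $F_z(y)<F(y)$.

For a call $\ell$, let $a=\min(F+\ell)$. Say that $\ell$ \emph{touches} $z$ if some $x$ satisfies
\[
\|x-z\|-2\delta+\ell(x)\leq a.
\]
If $\ell$ does not touch $z$, then $F_z+\ell$ and $F+\ell$ have the same minimum and the same minimisers. Suppose $\ell$ touches $z$ and $z'$, at points $x$ and $x'$. The values of $\sum_ts_t$ at $x\wedge x'$ and $x\vee x'$ differ by $\|x-x'\|$, so $F(x\wedge x')+F(x\vee x')\leq-\|x-x'\|$. Using submodularity of $\ell$, we find
\begin{align*}
2a&\leq(F+\ell)(x\wedge x')+(F+\ell)(x\vee x')\\
&\leq-\|x-x'\|+\ell(x)+\ell(x')\\
&\leq2a+4\delta-\|x-x'\|-\|x-z\|-\|x'-z'\|.
\end{align*}
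Thus $\|z-z'\|\leq4\delta$. A point of $Z$ is determined by $d$ fixed coordinates. By \eqref{eq:ball}, the fraction of $Z$ touched by one call is therefore at most
\[
\frac{(2\mathrm e(8k\eps+1))^d}{(k/2)^d}\leq(36\mathrm e/\kappa)^d\leq(100/\kappa)^d.
\]

Suppose the algorithm makes at most $q$ calls. Fix its random choices and run it on $F$. Add a final call that is finite only at its output $y$. If none of these calls touches $z$, the run on $F_z$ is identical and $F_z(y)=F(y)$, so the algorithm fails. Averaging over its random choices gives $(q+1)(100/\kappa)^d\geq1/2$.
\end{proof}

We can now put the bounds together. Let $Q(H,\eps)$ be the least number of oracle calls that suffices for error $\eps$ with probability $1/2$. Here the worst case is over all $k_i$, all submodular $f$, and all submodular $g:\mathcal X\to[0,1]$ with interaction graph $H$. Define $Q_2(H,\eps)$ in the same way, with $g$ pairwise on $H$.

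\begin{theorem}\label{thm:exp}
For every graph $H$ with at least one edge,
\begin{align}
\tfrac12(100\eps)^{-\nu}-1&\leq Q_2(H,\eps)\leq\big(2\nu\log(2/\eps)\big)^{\mathcal O(\nu^2)}\eps^{-\nu},\label{eq:Q2}\\
\tfrac12(100\eps)^{-(n-\theta)}-1&\leq Q(H,\eps)\leq(33/\eps)^{\tau}.\label{eq:Q}
\end{align}
If $H$ is triangle-free, then $Q=Q_2$. If $H$ is perfect, the exponents in \eqref{eq:Q} agree. In particular, for unrestricted $g$ and $\eps\leq1/400$, the number of calls is $(\Theta(1/\eps))^{n-1}$, with constants independent of $n$.
\end{theorem}
\begin{proof}
For the left hand sides, apply Theorem \ref{thm:hard} with $k\geq1/\eps$. In \eqref{eq:Q2} the $V_t$ are the edges of a largest matching. In \eqref{eq:Q} they are the parts of size at least two in a smallest partition into cliques.

The right hand side of \eqref{eq:Q2} is Theorem \ref{thm:main}. For \eqref{eq:Q}, apply Lemma \ref{lem:fix} to a smallest vertex cover $S$. Each $g(p,\cdot)$ is then modular, so we obtain an envelope.

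Next write $g(x)=\sum_{I\subseteq V}\sum_{J\subseteq I}(-1)^{|I\setminus J|}g(x_J,0)$. For any distinct $i,j\in I$, the inner sum is a signed sum of values of $D_{ij}g$. So it vanishes unless $I$ is a clique, and $g$ is pairwise when $H$ is triangle-free. Finally, a perfect graph has $\theta$ equal to its independence number $n-\tau$ \cite{lovasz}. The complete graph is perfect and has $\tau=n-1$.
\end{proof}

In \cite{mcmeel}, an arbitrary function is made submodular by adding a quadratic, which is a pairwise function. Adding only what each pair requires shows that Theorem \ref{thm:main} applies to any objective.

\begin{cor}\label{cor:any}
Let $v$ be any function on $\mathcal X$. Suppose we are given numbers $c_{ij}(a,b)\geq0$, with total $W$, such that $D_{ij}v(x)\leq c_{ij}(x_i,x_j)$ for all $i<j$ and all $x$. Let $\nu\geq1$ be the matching number of the graph of pairs with $c_{ij}\not\equiv0$. Then $v$ can be minimised to error $\eps W$ with $K(\nu,\eps)$ submodular minimisations.
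\end{cor}
\begin{proof}
Let $g(x)=W-\sum_{i<j}\sum_{a<x_i,\,b<x_j}c_{ij}(a,b)$. Then $0\leq g\leq W$ and $D_{ij}g(x)=-c_{ij}(x_i,x_j)$. So $g$ and $f=v+g$ are submodular, and we apply Theorem \ref{thm:main} to $f/W$ and $g/W$.
\end{proof}

Such numbers always exist, though the smallest ones may be hard to find from an oracle for $v$. If $v$ is a submodular function plus explicitly given pairwise terms, valid numbers can be read off from the tables of those terms.

For integer-valued $g$ we obtain an exact algorithm, even when $f$ is real-valued.

\begin{cor}
Let $g:\mathcal X\to\{0,\ldots,M\}$ be submodular and pairwise, with $M,\nu\geq1$. Then $g$ is the maximum of $(2\nu\log4M)^{\mathcal O(\nu^2)}M^\nu$ modular functions, and $f-g$ can be minimised exactly with this many submodular minimisations.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:main} to $g/M$ with $\eps=1/(2M)$, and scale back. The lower bounds are built from values of $g$ by sums, differences and minima, so they are integer-valued. An error of at most $1/2$ is then zero.
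\end{proof}

Since our bounds do not involve $k$, they pass to continuous domains. This statement concerns existence only, and it does not require $g$ to be continuous.

\begin{cor}
Let $g:[0,1]^n\to[0,1]$ be submodular. Then $g$ has an $\eps$-envelope of size at most $(33/\eps)^{n-1}$. If $g$ is pairwise with $\nu\geq1$, it has one of size at most $K(\nu,\eps)$.
\end{cor}
\begin{proof}
Every finite product grid has an envelope of the stated size. We first bound its components. We may assume each member $h$ is within $\eps$ of $g$ at some point $y$, so that $|h(y)|\leq1$. Shift its components so that $h_i(y_i)=h(y)/n$. Varying one coordinate of $y$ and using $h\leq1$ gives $h_i\leq3$. Replacing each $h_i$ by $\max(h_i,-3n)$ keeps $h\leq g$, because the new sum is nonpositive wherever it has changed.

Now consider tuples of the stated size of modular functions on $[0,1]^n$ whose components take values in $[-3n,3]$. They form a compact space under pointwise convergence. The tuples that are envelopes on a given grid form a nonempty closed subset. Finitely many grids lie in a common grid, so all these subsets have a common member.
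\end{proof}

\subsection{Constrained Optimisation}
An envelope depends only on $g$, and the proof of Lemma \ref{lem:env} uses nothing about $f$ or the feasible set. So for any function $f$ and any nonempty $\mathcal Y\subseteq\mathcal X$, minimising $f-g$ over $\mathcal Y$ to error $\eps$ reduces to the same number of problems $\min_{\mathcal Y}(f-h)$ with $h$ modular. If these are solved to additive error $\eps'$, the total error is $\eps+\eps'$.

For general submodular $f$, the constrained subproblems can be hard \cite{svitkina}. When $f$ is modular they are separable, and under a budget $\sum_ix_i\leq b$ they can be solved by dynamic programming. In the sensor example, a single envelope serves every cost function and every budget.

\section{Conclusion}
The procedures of \cite{mcmeel} use modular bounds to reach a local minimum of a difference of lattice submodular functions. We have found how many such bounds it takes to reach a global one. For pairwise $g$ the exponent of $1/\eps$ is the matching number of the interaction graph, and for unrestricted $g$ it is $n-1$. In both cases a list of lower bounds chosen from $g$ alone attains the exponent, and adaptivity and randomness do not improve it.

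Two questions remain. The factor $(2\nu\log(2/\eps))^{\mathcal O(\nu^2)}$ is too large for practical use, and we do not know whether any logarithm is necessary. Also, for $g$ that is not pairwise, we have not determined the exponent on every graph. We conjecture that it is always $n-\theta$, as it is for perfect graphs and for triangle-free graphs.

\end{document}
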